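# Nonparametric estimation in mixed-effect diffusions stopped by an unknown rule

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $N$ independent scalar diffusions with known coefficients and one random effect entering the drift linearly. Each is recorded continuously until a stopping time, as a membrane potential is recorded until the spike. We estimate the density of the random effect at a point, over Hölder classes of order $\beta$ with a bounded first moment. One estimator, which uses neither the stopping rule nor the value of $\beta$ in a given range, is minimax up to a power of $\log N$ for all rules simultaneously. The minimax risk is given, up to such a power, by an explicit functional of the law of the observed information at the target value. The formula is exact up to constants under a weak monotonicity condition. Without this condition, that law does not determine the rate. For an Ornstein–Uhlenbeck process stopped at a threshold, our estimator attains the exact minimax squared risk $(\log N)^{-2\beta}$, against $(\log N)^{-\beta}$ on a fixed time window.

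**Keywords** Stochastic differential equations · Mixed-effect model · Optional stopping · Minimax risk · Adaptive estimation · Integrate-and-fire model

**Mathematics Subject Classification** 62G07 · 62M05 · 62C20

## 1 Introduction

A stochastic differential equation with a random effect describes trajectories that share their dynamics and differ through an unobserved parameter. Most inference on the law of this parameter is parametric (e.g. Picchini et al. 2008, 2010; see Delattre 2020 for a review). Its density was estimated nonparametrically by Comte et al. (2013), Dion and Genon-Catalot (2016) and Dion (2016). In these works all trajectories are observed up to the same deterministic time $T$, and each effect is first estimated from its own trajectory. The error of this step is either made negligible by letting $T$ grow or, when it is an independent Gaussian noise, removed by deconvolution.

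The neuronal data that motivate Dion (2016) are not of this form. Between two spikes the membrane potential is modelled by

$$dX_j(t)=\big(\phi_j-X_j(t)/\alpha\big)dt+\sigma\,dW_j(t),\tag{1}$$

and the record ends when the potential reaches a threshold. To obtain a common horizon, that study keeps the 240 trajectories out of 312 that last at least 0.3 s and cuts them at that time. Unequal observation times are left for future work. The difficulty is that the length of a record depends on both the effect and the noise. The estimation error is then neither Gaussian nor independent of the effect, and there is no convolution to invert. Moreover, the firing mechanism may itself be unknown.

We treat this problem for an arbitrary stopping rule, in the model

$$dX_j(t)=\big(a(X_j(t))+\phi_j\,b(X_j(t))\big)dt+\sigma(X_j(t))\,dW_j(t),\qquad 0\le t\le\tau_j,\quad j=1,\dots,N.\tag{2}$$

The $\phi_j$ are i.i.d. with density $f$ and independent of the independent Wiener processes $W_j$. The functions $a,b,\sigma$ and the initial value are known. The target is $f(x)$, for $f$ of Hölder smoothness $\beta$. Let $V=\int_0^\tau (b/\sigma)^2(X(t))\,dt$ be the observed information of one trajectory, and put

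$$S(v)=\mathbb P(V\ge v\mid\phi=x),\qquad \mathcal T_N=1\vee\sup_{v>0}\ v\log\frac{N S(v)}{v^{\beta+1/2}}.\tag{3}$$

We prove the following results.

* For every rule, the minimax squared risk is $\mathcal T_N^{-\beta}$ up to a power of $\log N$. It is exactly of that order when $S$ satisfies a weak monotonicity condition (Theorem 3.1). The bounds are non-asymptotic and uniform in the model.
* The condition cannot be dropped. Two rules with the same $S$, depending on $N$, can have risks that differ by a power of $\log N$ (Theorem 3.2).
* One estimator, which is given neither the rule nor $\beta$, is minimax up to a power of $\log N$ for all rules at once (Theorem 4.1). It loses only a constant for model (1) stopped at a threshold (Corollary 5.1).
* When the rule can be chosen in (1), a bounded mean observation time allows the rate $N^{-\beta/(\beta+1)}$, and nothing better (Corollary 5.2).

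For constant $V$ the problem is Gaussian deconvolution (Carroll and Hall 1988; Fan 1991). The closest rate result is that of Delaigle and Meister (2008), for known and unequal error laws. For Gaussian errors with deterministic precisions $V_j$, their cut-off $m$ solves $\sum_j e^{-m^2/V_j}\asymp m^{2\beta+1}$, and (3) is the analogue of this equation. Lee and Kennedy (2026) treat binomial mixtures with unequal numbers of trials. The closest work on data-dependent stopping is Adusumilli et al. (2026). They show that the nonparametric maximum likelihood estimator of a prior needs no knowledge of the sampling algorithm, and they prove regret consistency of the resulting Bayes rule. Our question is instead the optimal accuracy for the density itself. Aue et al. (2026) study outcome-dependent dropout for the coefficients of a Gauss–Markov process.

Section 2 reduces the model to a stopped Brownian motion and gives the inversion formula that replaces deconvolution. Section 3 determines the minimax risk, and Sect. 4 builds the data-driven estimator. Section 5 returns to the neuronal model, and Sect. 6 discusses the scope of the results. The proofs are in Sect. 7.

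## 2 Presentation of the strategy

### 2.1 Notation and assumptions

We write $\mathbb P_\varphi$ for the law given $\phi=\varphi$, and $\mathbb P_f$ for the law when $\phi$ has density $f$. The following is assumed throughout.

**(A)** The functions $a,b,\sigma$ are locally Lipschitz and $\sigma>0$. The time $\tau$ is a stopping time of the filtration generated by $X$ and an auxiliary variable independent of $(\phi,W)$. Under each $\mathbb P_\varphi$ it is finite and smaller than the explosion time. The information $V$ is not almost surely zero.

The individuals are independent copies of this experiment. Replacing $(a,\phi)$ by $(a+xb,\phi-x)$, **we take $x=0$**.

Index the process $\int_0^t(b/\sigma^2)(X)\,(dX-a(X)dt)$ by its quadratic variation. This gives a path $(B_s)_{s\le V}$ computed from the data, which we continue beyond $V$ on an enlarged space. By the Dambis–Dubins–Schwarz and Girsanov theorems (Revuz and Yor 1999, Chaps. V and VIII), $B_s-\varphi s$ is a $\mathbb P_\varphi$-Brownian motion in a right-continuous filtration $(\mathcal F_s)$, and $V$ is a finite stopping time. Moreover,

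$$\frac{d\mathbb P_\varphi}{d\mathbb P_0}\Big|_{\mathcal F_\theta}=L_\varphi(\theta),\qquad L_\zeta(s):=\exp(\zeta B_s-\zeta^2s/2),\quad\zeta\in\mathbb C,\tag{4}$$

for every stopping time $\theta$ that is bounded or at most $V$. Only this structure is used, and we call $V$ a *rule*. We set $B_s^*=\sup_{t\le s}|B_t|$ and $Q_g(s)=\int L_\varphi(s)g(\varphi)d\varphi$.

Fix $\beta_0>0$ and an integer $r\ge\beta_0$. For $\beta\in[\beta_0,r]$, let $\Sigma(\beta,R)$ be the set of densities $f\le R$ with $\int|\varphi|f\le R$ whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $R$. We take $R$ so large that $f_0(\varphi)=(2/\pi)(1+\varphi^2)^{-2}$ belongs to every $\Sigma(\beta,R/2)$. The minimax risk, for a statistician who knows the rule and $\beta$, is

$$\mathcal R_N=\inf_{\widehat f}\ \sup_{f\in\Sigma(\beta,R)}\mathbb E_f\big[(\widehat f-f(0))^2\big].$$

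We assume $N\ge3$ and write $\ell=\log N$, $\gamma=\beta+1/2$. Some statements use the following condition.

**(R)** For some $A\ge4$, the function $\Theta(v)=1+\log\big(S(v/A)/S(v)\big)$ satisfies $\Theta(t)\le A\,\Theta(v)$ whenever $0<t\le v$ and $S(v)>0$.

It says that the hazard of $\log V$ is almost increasing. It holds, for instance, if $\log S(e^u)$ is concave in $u$. Unless stated otherwise, positive constants $c,C,N_0$ depend only on $\beta_0,r,R$, and on $A$ when (R) is assumed.

### 2.2 Initial idea

A *kernel* is a real function $k$ with $\|k\|:=\int(1+|\varphi|)^r|k|<\infty$ and $\int\varphi^jk=\mathbf 1_{j=0}$ for $0\le j<r$. Its width is

$$h(k)=\max_{\beta_0\le\beta\le r}\Big(\int|\varphi|^\beta|k(\varphi)|\,d\varphi\Big)^{1/\beta}.$$

Taylor's formula gives $|\int kf-f(0)|\le R\,h(k)^\beta$ on $\Sigma(\beta,R)$. For an $\mathcal F_V$-measurable variable $\psi$, put

$$k_\psi(\varphi)=\mathbb E_\varphi[\psi],\qquad \mathcal V(\psi)=\int\mathbb E_\varphi[\psi^2]\,d\varphi .$$

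Conditioning on the sufficient statistic $(V,B_V)$ makes $\psi$ observable, keeps $k_\psi$ and does not increase $\mathcal V(\psi)$. If $k_\psi$ is a kernel, averaging over the sample therefore gives

$$\mathcal R_N\le R^2h(k_\psi)^{2\beta}+R\,\mathcal V(\psi)/N.\tag{5}$$

We must find such a $\psi$ without any assumption on the shape of the stopping region. Like Comte et al. (2013) and Dion (2016), we use the trajectory at intermediate times. Itô's formula gives $d(L_\varphi/L_\zeta)=(\varphi-\zeta)(L_\varphi/L_\zeta)(dB_s-\zeta ds)$. Hence, for $u<v$ and $\zeta\ne\varphi$,

$$\frac{L_\varphi(u)}{\varphi-\zeta}=\int_u^vL_\varphi(s)\frac{L_\zeta(u)}{L_\zeta(s)}\,(\zeta\,ds-dB_s)+\frac{L_\varphi(v)}{\varphi-\zeta}\,\frac{L_\zeta(u)}{L_\zeta(v)}.\tag{6}$$

The integral is linear in the likelihood, so its averages are expectations of statistics. The last term is small when $\zeta$ lies far along the imaginary axis. The left side contains the Cauchy kernel, from which analytic functions of $\varphi$ can be built. Identity (6) is a stochastic version of the global relation of Fokas (1997) for the heat equation, with the Brownian path as boundary.

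**Proposition 2.1** *Let $\theta\le V$ be a stopping time, $0<v\le m^2$, and $p=\mathbb P_0(\theta\ge v,\ B_v^*<m)>0$. There is an $\mathcal F_\theta$-measurable $\psi$ such that $k_\psi$ is a kernel and*

$$h(k_\psi)\le C/m,\qquad \mathcal V(\psi)\le \frac mp\,e^{C_1m^2/v},$$

*where $C_1$ depends only on $r$.*

This is the variance of a Gaussian deconvolution with $Np$ observations of precision $v$, up to the constant $C_1$. It does not matter how the surviving paths are selected inside the strip $|B|<m$.

## 3 Study of the minimax risk

### 3.1 Risk bounds

**Theorem 3.1** *For every rule, every $\beta\in[\beta_0,r]$ and every $N\ge3$,*

$$c\,\ell^{-2\beta}\,\mathcal T_N^{-\beta}\le\mathcal R_N\le C\,\ell^{C}\,\mathcal T_N^{-\beta}.$$

*Under (R),*

$$c\,\mathcal T_N^{-\beta}\le\mathcal R_N\le C\,\mathcal T_N^{-\beta}.$$

The coefficients, the horizon and the rule may all vary with $N$. The formula involves the law of $V$ at the target value only, although nearby values of the effect can give very different laws.

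**Corollary 3.1** *Fix a rule and let $N\to\infty$. In each case below (R) holds and the rate is as shown. Here $p>0$, and the constants depend on the rule.*

| Behaviour of $S(v)$ as $v\to\infty$ | Order of $\mathcal R_N$ |
|---|---|
| $S(v)=0$ eventually | $(\log N)^{-\beta}$ |
| $-\log S(v)\asymp v^{p}$ | $(\log N)^{-\beta(1+1/p)}$ |
| $S(v)\asymp v^{-p}$ | $N^{-2\beta/(2\beta+1+2p)}$ |

### 3.2 Role of condition (R)

Under (R), a rule that looks at the trajectory has the same rate as an independent random horizon with the same $S$. This fails in general.

**Theorem 3.2** *For every $N\ge N_0$ there are two rules in model (1), with the same function $S$, whose minimax risks satisfy*

$$\mathcal R_N\ge c\,\ell^{-13\beta/8}\qquad\text{and}\qquad\mathcal R_N'\le C\,\ell^{-14\beta/8}.$$

Thus no functional of $S$ and $N$ gives the risk up to constants uniformly over all rules. Under the first rule, individuals with $\phi$ near $0$ survive only by following a rising boundary. They are then hidden among the more numerous survivors with a positive effect.

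## 4 Study of the data-driven estimator

### 4.1 A local likelihood set

The statistic of Proposition 2.1 depends on the rule, whereas the likelihood (4) does not. We use the likelihood to define the estimator, and the statistic only to analyse it.

The full likelihood may carry much information on distant values of $\phi$, which makes its complexity too large. We therefore stop each path again, at

$$\theta=V\wedge N^2\wedge\inf\{s:\ B_s^2\ge16\,\ell\,(s+N^{-6})\}.\tag{7}$$

Let $\mathcal G$ be the set of densities on $[-N^3,N^3]$ bounded by $\ell$. Let $\mathcal L(g)$ be the sum of $\log Q_g(\theta)$ over the $N$ individuals, and define the convex set

$$\mathcal C=\Big\{g\in\mathcal G:\ \mathcal L(g)\ge\sup_{\mathcal G}\mathcal L-\ell^5\Big\}.$$

For a kernel $k$, denote by $\widehat f_k$ the midpoint and by $\rho(k)$ the half-length of the interval $\{\int kg:g\in\mathcal C\}$. Projecting a confidence set of mixing laws in this way is the $F$-localization of Ignatiadis and Wager (2022).

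**Proposition 4.1** *Let $N\ge N_0$ and $f\in\mathcal G$. For every rule, with probability at least $1-N^{-2}$, we have $f\in\mathcal C$ and*

$$\rho(k_\psi)\le4\ell^3\sqrt{\mathcal V(\psi)/N}$$

*for all $\mathcal F_\theta$-measurable $\psi$ such that $k_\psi$ is a kernel.*

### 4.2 Selection of the final estimator

Fix a sequence $\mathcal K$ that is dense, for $\|\cdot\|$, in the set of kernels. Following the comparison rules of Goldenshluger and Nemirovski (1997) and Goldenshluger and Lepski (2011), put

$$\Gamma(k)=\sup_{k'\in\mathcal K,\ h(k')\le h(k)}\big(|\widehat f_k-\widehat f_{k'}|-\rho(k)-\rho(k')\big)_+ .$$

Let $\widehat k$ be the first element of $\mathcal K$ that minimizes $\Gamma+\rho$ up to $1/N$. The final estimator $\widehat f$ is the projection of $\widehat f_{\widehat k}$ on $[0,\ell]$. It depends only on the observed paths $(B_s)_{s\le V}$ and on $\beta_0,r$.

**Theorem 4.1** *Let $N\ge N_0$. For every rule and every $\beta\in[\beta_0,r]$,*

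$$\sup_{f\in\Sigma(\beta,R)}\mathbb E_f\big[(\widehat f-f(0))^2\big]\le\ell^{C}\,\mathcal R_N .$$

*Under (R), the left side is at most $C\,\mathcal T_{N/\ell^6}^{-\beta}\le C\ell^6\,\mathcal R_N$.*

Under (R), ignoring both the rule and $\beta$ thus costs at most a factor $\ell^6$ in the sample size. In the first two cases of Corollary 3.1, this leaves the rate unchanged.

## 5 Application to the neuronal model

### 5.1 Trajectories stopped at the spike

In model (1), $V=\tau/\sigma^2$. If $\tau$ is the first passage at a threshold above $X(0)$, then under each $\mathbb P_\varphi$ the tail of $\tau$ is equivalent to $c\,e^{-\lambda t}$ for some $c,\lambda>0$ (see the series expansion in Alili et al. 2005). Corollary 3.1 and Theorem 4.1 give the following.

**Corollary 5.1** *In model (1), observed until the first passage at a fixed threshold, $\mathcal R_N\asymp(\log N)^{-2\beta}$ at every target point. The estimator $\widehat f$ attains this rate without using the firing rule or $\beta$. If the records are also cut at a fixed time $T$, then $\mathcal R_N\asymp(\log N)^{-\beta}$. The constants depend on the model and on the point.*

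The late parts of the longest interspike intervals therefore change the rate, and not just the constant.

The rate $(\log N)^{-2\beta}$ also holds on a fixed interval $[0,T]$ when the decay coefficient is the random effect, $dX=-\phi X\,dt+\sigma dW$. Indeed, $V$ is then the squared norm of a nondegenerate Gaussian element of $\mathbb L^2([0,T])$, so $-\log S(v)\asymp v$.

### 5.2 Choice of the stopping rule

**Corollary 5.2** *In model (1), let $T\ge1$ and consider the rules with $\mathbb E_f[V]\le T$ for all $f\in\Sigma(\beta,R)$. They may depend on $N$, $\beta$ and the target point. Over these rules,*

$$\inf\ \mathcal R_N\asymp N^{-2\beta/(2\beta+1)}+(NT)^{-\beta/(\beta+1)}.$$

By Theorem 3.1, the constant rule $V=T$ reaches the rate of direct observation only if $T\gtrsim N^{2/(2\beta+1)}$. Sequential stopping needs only the square root of this. Wang et al. (2022) found a similar advantage of sequential sampling for quantiles of the law of arm means in bandit problems.

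## 6 Discussion

Theorems 3.1 and 4.1 also cover independent individuals with their own initial values, horizons or rules, with $S=N^{-1}\sum_jS_j$. To see this, apply the constructions to the rule that first draws an index uniformly. Means, second moments, chi-square divergences and Hellinger affinities are then averages over $j$, and products over $j$ are bounded by the arithmetic–geometric mean inequality.

The restriction to one random effect is essential. Consider two independent Brownian motions with drifts $\varphi_1,\varphi_2$. Observe the first until it hits $1$ or until time $1$. If it hits $1$, observe the second for a unit of time. The information matrix is nonsingular with positive probability. Yet the function $\varphi_1\varphi_2e^{-\varphi_1-\varphi_1^2-\varphi_2^2}$ integrates to zero against every possible likelihood: by oddness in $\varphi_1$ if there is a hit, and in $\varphi_2$ otherwise. Adding a small multiple of it to the standard Gaussian density does not change the law of the data.

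Our results concern pointwise risk, continuous records and known coefficients. We have not optimized the powers of $\log N$, and we do not study the numerical computation of $\widehat f$.

## 7 Appendix: Proofs

### 7.1 Proof of Proposition 2.1

Replacing $B_s$ by $B_{m^2s}/m$ multiplies the drift by $m$. If $\psi$ suits the rescaled problem, then $m\psi$ suits the original one. So let $m=1$, $n=1/v\ge1$ and $u=v/2$. Put $E=\{\theta\ge v,\ B_v^*<1\}$. We stop $\theta$ at $v$ and at the first time when $|B|=1$, so that $|B_s|\le1$ for $s\le\theta$, and $\theta=v$ on $E$.

Let $K\ge2$ and let $\eta$ be an integer in $[Kn,2Kn]$. Until $K$ is fixed, constants depend on $r$ only.

*Step 1: analytic functions.* Define

$$\Xi(\zeta)=\frac1{2i\zeta}\Big[\Big(\frac{\eta+i\zeta}{\eta-i\zeta}\Big)^{\eta}-\Big(\frac{\eta-i\zeta}{\eta+i\zeta}\Big)^{\eta}\Big],\qquad G_j(\zeta)=\zeta^j\,\Xi(\zeta)^{2r+2}\exp\Big(-\frac{B_u\,\zeta\,\eta^2}{\eta^2+\zeta^2}\Big)$$

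for $0\le j<r$. For real $\varphi$ we have $\Xi(\varphi)=\sin(2\eta\arctan(\varphi/\eta))/\varphi$. Thus $|\Xi(\varphi)|\le2\wedge|\varphi|^{-1}$, and $\Xi\ge1$ on $[-1/2,1/2]$.

The function $G_j$ is holomorphic off $\pm i\eta$ and vanishes at infinity. Hence, for real $\varphi$,

$$G_j(\varphi)=\frac1{2\pi i}\oint\frac{G_j(\zeta)}{\varphi-\zeta}\,d\zeta,\tag{8}$$

where the contour consists of the two positively oriented circles $|\zeta\mp i\eta|=\eta/4$.

On these circles, $|\mathrm{Re}\,\zeta|\le\eta/4$, $|\mathrm{Im}\,\zeta|\ge3\eta/4$ and $\mathrm{Re}\,\zeta^2\le-\eta^2/2$. Also $|\Xi(\zeta)|\le9^\eta/|\zeta|$ and $|\zeta\eta^2/(\eta^2+\zeta^2)|\le3\eta$. Therefore, for $u\le s\le\theta$,

$$|G_j(\zeta)|\le e^{C\eta},\qquad |L_\zeta(u)/L_\zeta(s)|\le e^{\eta/2-\eta^2(s-u)/4}.\tag{9}$$

*Step 2: statistics.* Let $D_s=\mathbb P_0(E\mid\mathcal F_s)/p$. Let $\int_0^vH\,dB$ be the orthogonal projection of $D_v$, in $\mathbb L^2(\mathbb P_0)$, on the stochastic integrals. Then $\mathbb E_0[D_s^2]\le1/p$ and $\mathbb E_0\int_0^vH_s^2ds\le1/p$. For bounded predictable $Y$,

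$$\mathbb E_0\Big[\int_u^vY_s(\zeta\,ds-dB_s)\,\Big|\,E\Big]=\mathbb E_0\int_u^vY_s(\zeta D_s-H_s)\,ds.\tag{10}$$

Define the $\mathcal F_\theta$-measurable variables

$$\psi_j=\mathrm{Re}\ \frac1{2\pi i}\oint G_j(\zeta)\int_u^v\mathbf 1_{s\le\theta}\,\frac{L_\zeta(u)}{L_\zeta(s)}\,(\zeta D_s-H_s)\,ds\,d\zeta .$$

Multiply (6) by $G_j(\zeta)$ and take $\mathbb E_0[\,\cdot\mid E]$. On $E$ we may insert $\mathbf 1_{s\le\theta}$ in the integral, which makes the integrand bounded. Apply (10) and (4), then integrate in $\zeta$ using (8). This gives

$$k_{\psi_j}(\varphi)=\varphi^j\,\Xi(\varphi)^{2r+2}\,W(\varphi)-e_j(\varphi),$$

where $e_j$ comes from the last term of (6), and

$$W(\varphi)=\mathbb E_0\Big[\exp\Big(\frac{B_u\varphi^3}{\eta^2+\varphi^2}-\frac{v\varphi^2}4\Big)\,\Big|\,E\Big].$$

Since $|\varphi|^3/(\eta^2+\varphi^2)\le\varphi^2/(2\eta)\le v\varphi^2/4$, we have $e^{-\varphi^2/2}\le W\le1$. By (9) and $\eta v\ge K$,

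$$|e_j(\varphi)|\le e^{(C-K/8)\eta}\,e^{|\varphi|-\varphi^2/(2n)}.$$

Moreover $\int e^{(r+1)|\varphi|-\varphi^2/(2n)}d\varphi\le e^{Cn}\le e^{C\eta}$. Hence $\|e_j\|\le e^{(C-K/8)\eta}$, which tends to zero as $K\to\infty$, uniformly in $n$.

*Step 3: moments.* The functions $\varphi^j\Xi^{2r+2}W$ have norm at most $C$. Their moment matrix $(\int\varphi^{j+j'}\Xi^{2r+2}W)_{j,j'<r}$ dominates the fixed positive definite matrix $(e^{-1/8}\int_{-1/2}^{1/2}\varphi^{j+j'})_{j,j'<r}$. Fix $K=K(r)$ so large that the moment matrix of the $k_{\psi_j}$ still has an inverse of norm at most $C$. There is then a combination $\psi=\sum c_j\psi_j$, with $|c_j|\le C$, such that $k_\psi$ is a kernel and $\|k_\psi\|\le C$. In particular $h(k_\psi)\le C$.

*Step 4: variance.* By (9) and the Cauchy–Schwarz inequality,

$$\psi^2\le e^{Cn}\int_u^v\mathbf 1_{s\le\theta}(D_s^2+H_s^2)\,ds.$$

For $u\le s\le\theta$ we have $\int L_\varphi(s)d\varphi=\sqrt{2\pi/s}\,e^{B_s^2/(2s)}\le\sqrt{4\pi n}\,e^n$. Using (4) at each time $s$ gives $\mathcal V(\psi)\le e^{C_1n}/p$. □

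### 7.2 Proof of Theorem 3.1

The first lemma says that the surviving paths cannot be far from zero unless many paths have been stopped.

**Lemma 7.1** *Let $s,p>0$ and $\nu\ge1$ satisfy $S(4^{-j}s)\le pe^{\nu j}$ for all integers $j\ge0$. Then, for $z\ge0$ and $\varphi\in\mathbb R$,*

$$\mathbb P_0\big(V\ge s,\ B_s^*>5\sqrt{s\nu}+\sqrt{6sz}\big)\le2pe^{-z},\tag{11}$$

$$\mathbb P_\varphi(V\ge s)\le3p\exp\big(5|\varphi|\sqrt{s\nu}+3\varphi^2s\big).\tag{12}$$

*Proof* Let $s_j=4^{-j}s$ and $O_j=\sup_{s_j\le t\le s_{j-1}}|B_t-B_{s_j}|$ for $j\ge1$. Put $y_j=\sqrt{6s_j(2\nu j+z)}$. Since $O_j$ is independent of $\{V\ge s_j\}$,

$$\mathbb P_0(V\ge s,\ O_j>y_j)\le2S(s_j)e^{-2\nu j-z}\le2pe^{-j-z}.$$

Now $B_s^*\le\sum O_j$ and $\sum y_j\le5\sqrt{s\nu}+\sqrt{6sz}$, so (11) follows.

Let $Z=(B_s^*-5\sqrt{s\nu})_+^2/(6s)$. Then (11) gives $\mathbb E_0[e^{Z/2}\mathbf 1_{V\ge s}]\le3p$. Finally,

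$$\log L_\varphi(s)\le|\varphi|B_s^*\le5|\varphi|\sqrt{s\nu}+3\varphi^2s+Z/2,$$

which proves (12). □

**Upper bounds.** If $\mathcal T_N=1$, the estimator $0$ suffices. Otherwise, combine (5) with the next lemma for $N'=N$ and $\theta=V$.

**Lemma 7.2** *There is $c_0>0$ with the following property. Let $1\le N'\le N$ with $\mathcal T_{N'}>1$. Let $\theta\le V$ be a stopping time with $\mathbb P_0(\theta<V\wedge N^2)\le c_0/N$. Then there is an $\mathcal F_\theta$-measurable $\psi$ such that $k_\psi$ is a kernel and*

$$h(k_\psi)^{2\beta}+\mathcal V(\psi)/N'\le C\ell^C\,\mathcal T_{N'}^{-\beta}.$$

*Under (R), the factor $\ell^C$ can be omitted.*

*Proof* Let $F(v)=\log(N'S(v)v^{-\gamma})$, a decreasing function. Choose $v_1$ with $v_1F(v_1)\ge\mathcal T_{N'}/2$. Below, $v$ is a fixed fraction of $v_1$, so $vF(v)\ge c\,\mathcal T_{N'}\ge c$. It follows that $v\le N^2$ and

$$N'S(v)=(vF(v))^\gamma\,e^{F(v)}F(v)^{-\gamma}\ge c.$$

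For $c_0$ small enough we therefore have $\mathbb P_0(\theta<v\le V)\le S(v)/4$.

*Under (R).* Take $v=A^{-J}v_1$ with $J=\lceil324A^2C_1\rceil$. Since $\gamma\log A\ge1/2$ and $\Theta\ge1$,

$$F(v)=F(v_1)+\sum_{j=0}^{J-1}\big(\Theta(A^{-j}v_1)-1+\gamma\log A\big)\ge\frac J{2A}\,\Theta(v).$$

Put $\nu=A\Theta(v)$ and $m^2=vF(v)/(2C_1)$. Then $m\ge9\sqrt{v\nu}$ and $m^2\ge c\,\mathcal T_{N'}$.

By (R), $S(t/4)\le e^\nu S(t)$ for $t\le v$. So (11) applies with $s=v$, $p=S(v)$ and $z=\log8$. It gives $\mathbb P_0(\theta\ge v,\ B_v^*<m)\ge S(v)/2$. Proposition 2.1 yields $h(k_\psi)\le C/m$ and

$$\frac{\mathcal V(\psi)}{N'}\le2m\,v^{-\gamma}e^{-F(v)/2}=2m^{-2\beta}\Big(\frac{F(v)}{2C_1}\Big)^{\gamma}e^{-F(v)/2}\le Cm^{-2\beta}.\tag{13}$$

*In general.* Take $v=v_1$. From $F(v)\le\ell+\gamma\log(2F(v))$ we get $F(v)\le C\ell$. Hence $v\ge c\,\mathcal T_{N'}/\ell$.

Write $S_\theta(t)=\mathbb P_0(\theta\ge t)$, so that $S_\theta(v)\ge S(v)/2\ge c/N$. Split $[v/2,v]$ into $\lceil C\ell\rceil$ equal intervals, with $C$ large. One of them, $[s,t]$, satisfies $S_\theta(t)\ge S_\theta(s)/e$.

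Let $Y=B_t/\sqrt t$ and $\widetilde{\mathbb E}=\mathbb E_0[\,\cdot\mid\theta\ge t]$. Conditioning on $\mathcal F_s$ shows that the density of $Y$ under this law is at most $e\sqrt{t/(t-s)}\le C\sqrt\ell$. Also $\widetilde{\mathbb E}[e^{Y^2/4}]\le CN$, so $\widetilde{\mathbb E}|Y|^j\le C_j\ell^{j/2}$ for each $j$.

Let $P$ be a polynomial of degree less than $r$ whose coefficient vector has norm one, and put $\varepsilon^2=2\widetilde{\mathbb E}[P(Y)^2]$. The set $\{y:|y|\le C\sqrt\ell,\ |P(y)|\le\varepsilon\}$ has probability at least $1/4$, hence Lebesgue measure at least $c/\sqrt\ell$. Remez's inequality (Borwein and Erdélyi 1995, Sect. 5.1) states that $\sup_I|P|\le(4|I|/|U|)^{r-1}\sup_U|P|$ for a measurable subset $U$ of an interval $I$. It gives $\varepsilon\ge c\,\ell^{1-r}$. Thus the matrix $(\widetilde{\mathbb E}[Y^{j+j'}])_{j,j'<r}$ has an inverse of norm at most $C\ell^C$.

Let $\xi$ be an independent standard Gaussian variable. The polynomials $y\mapsto\mathbb E[(y+\xi)^j]$, $j<r$, form a fixed basis. So there is a polynomial $P$ of degree less than $r$, with coefficients bounded by $C\ell^C$, such that $\widetilde{\mathbb E}[P(Y)(Y+\xi)^j]=\mathbf 1_{j=0}$ for $j<r$. Set

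$$\psi=\frac{\mathbf 1_{\theta\ge t}}{S_\theta(t)}\sqrt{\frac t{2\pi}}\,P(Y)\,e^{-Y^2/2}.$$

Then $k_\psi(\varphi)=\sqrt{t/2\pi}\ \widetilde{\mathbb E}[P(Y)e^{-(\varphi\sqrt t-Y)^2/2}]$. This is a kernel of width at most $C\ell^C/\sqrt v$. Moreover,

$$\mathcal V(\psi)=\sqrt{\frac t{2\pi}}\ \frac{\widetilde{\mathbb E}[P(Y)^2e^{-Y^2/2}]}{S_\theta(t)}\le C\ell^C\frac{\sqrt v}{S(v)}\le C\ell^CN'v^{-\beta},$$

because $F(v)>0$. □

**Lower bounds.** We use the two-point method in the following form.

**Lemma 7.3** *Let $M\ge1$ and let $g$ be of class $C^r$, with $\int g=0$, $g(0)\ge c$, $|g|\le Cf_0$ and $\|g^{(j)}\|_\infty\le CM^j$ for $j\le r$. If*

$$\mathbb E_0\big[Q_g(V)^2/Q_{f_0}(V)\big]\le CM^{2\beta}/N,$$

*then $\mathcal R_N\ge c'M^{-2\beta}$.*

*Proof* For a small constant $\delta$, the function $f_1=f_0+\delta M^{-\beta}g$ belongs to $\Sigma(\beta,R)$. The chi-square divergence between the laws of one observation under $f_1$ and $f_0$ is at most $1/N$. Hence it is at most $e-1$ for the sample, and the error of any test between them is bounded below (Tsybakov 2009, Theorem 2.2). Since $f_1(0)-f_0(0)\ge c\delta M^{-\beta}$, the claim follows. □

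**Lemma 7.4** *For $M,J\ge1$ let $w(\varphi)=(1+M^2\varphi^2/J^2)^{-J/2}(1+M^2\varphi^2)^{-2}$. If*

$$\int w(\varphi)\,\mathbb E_\varphi\big[e^{-M^2/(2V)}\big]\,d\varphi\le CM^{2\beta}/N,$$

*then $\mathcal R_N\ge cM^{-2\beta}$, with $c$ independent of $M$ and $J$.*

*Proof* Let $g$ be the real part, on $\mathbb R$, of

$$G(\zeta)=e^{iM\zeta}(1-iM\zeta/J)^{-J}(1-iM\zeta)^{-4}.$$

This is the characteristic function of $M(1+\xi_1+\xi_2)$, where $\xi_1,\xi_2$ are independent Gamma variables with shapes $J,4$ and means $1,4$. Their moments are bounded uniformly in $J\ge1$. Hence $g(0)=1$ and $\|g^{(j)}\|_\infty\le CM^j$.

The function $G$ is holomorphic in the upper half-plane, where $|G(\varphi+i\eta)|\le e^{-M\eta}w(\varphi)$. Also $w\le\pi f_0/2$. Shifting the line of integration gives $\int g=0$ and

$$|Q_g(V)|\le\inf_{\eta\ge0}e^{-M\eta+\eta^2V/2}\,Q_w(V)=e^{-M^2/(2V)}Q_w(V).$$

Since $|Q_g|\le CQ_{f_0}$, we obtain

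$$\mathbb E_0[Q_g(V)^2/Q_{f_0}(V)]\le C\,\mathbb E_0|Q_g(V)|\le C\int w(\varphi)\,\mathbb E_\varphi[e^{-M^2/(2V)}]\,d\varphi .$$

Lemma 7.3 applies. □

Put $m^2=\mathcal T_N$ and $q=m^{2\beta+1}/N\ge1/N$. By (3),

$$S(t)\le qe^{m^2/t}\qquad\text{for }0<t\le m^2.\tag{14}$$

Since $\int(1+M^2\varphi^2)^{-2}d\varphi=\pi/(2M)$, Lemma 7.4 gives $\mathcal R_N\ge cM^{-2\beta}$ as soon as $M\ge m$ and

$$\mathbb E_\varphi\big[e^{-M^2/(2V)}\big]\le Cq\,(1+M^2\varphi^2/J^2)^{J/2}\qquad\text{for all }\varphi.\tag{15}$$

*In general.* Lemma 7.1 applies with $s=m^2$, $p=eq$ and $\nu=\ell$, by (14) and $pe^\ell\ge1$. With $y=m^2\varphi^2$, it gives $\mathbb P_\varphi(V\ge m^2)\le Cqe^{4\ell y}$. This probability is also at most $1\le qe^\ell$. Hence it is at most $Cqe^{4\ell(y\wedge1)}\le Cq(1+y)^{6\ell}$.

Take $J=12\ell$ and $M=Jm$. On $\{V<m^2\}$ we have $e^{-M^2/(2V)}\le1/N\le q$. So (15) holds, and $\mathcal R_N\ge c\,(\ell m)^{-2\beta}$.

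*Under (R).* Let $v$ be the largest $t\in(0,m^2]$ with $S(t)\ge qe^{-m^2/t}$. It exists because $S(0+)>0$ and $S$ is left-continuous. Put $n=m^2/v\ge1$. By (14), $\Theta(v)\le(A+2)n$. Hence $S(t/4)\le e^\nu S(t)$ for $t\le v$, with $\nu=A(A+2)n$.

Let $s_j=4^{1-j}v$ and $p=qe^{5-n/4}$. We check that $S(s_j)\le pe^{\nu j}$ for all $j\ge0$.

* If $j=0$ and $n\ge4$, the maximality of $v$ gives $S(s_0)\le qe^{-n/4}$.
* If $j=0$ and $n<4$, then $S(s_0)\le S(v)\le qe^n\le p$.
* If $j\ge1$, then $S(s_j)\le qe^{n+\nu(j-1)}\le pe^{\nu j}$.

Apply (12) at $s_j$, with $pe^{\nu j}$ in place of $p$. Since $5|\varphi|\sqrt{s_j\nu}\le n/4+C\varphi^2s_j$, there is $C_2\ge1$ such that

$$\mathbb P_\varphi(V\ge s_j)\le Cq\exp\big(C_2(nj+\varphi^2s_j)\big).$$

Let $y=4m^2\varphi^2/n^2$, so that $\varphi^2s_j=ny4^{-j}$. Take $j'=0$ if $y\le1$, and $j'=\lceil\log_4y\rceil$ otherwise. Then $j'+y4^{-j'}\le4\log(1+y)$, and therefore

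$$\mathbb P_\varphi(V\ge s_j)\le\mathbb P_\varphi(V\ge s_{j+j'})\le Cq\,e^{C_2nj}(1+y)^{4C_2n}.$$

Take $J=8C_2n$ and $M=16C_2m$, so that $M^2\varphi^2/J^2=y$. Split the expectation according to $\{V\ge s_0\}$ and the events $\{s_j\le V<s_{j-1}\}$. This gives

$$\mathbb E_\varphi\big[e^{-M^2/(2V)}\big]\le Cq(1+y)^{J/2}\Big(1+\sum_{j\ge1}e^{C_2nj-8C_2^2n4^j}\Big).$$

The series is bounded uniformly in $n\ge1$. So (15) holds, and $\mathcal R_N\ge c\,m^{-2\beta}$. □

### 7.3 Proof of Corollary 3.1

Write $\Lambda=-\log S$. In the first two cases there is $C$ such that, for all large $A$, we have $\Lambda(v/A)\le\Lambda(v)/2+C$ whenever $S(v)>0$. Then, for $t\le v$,

$$\Theta(t)\le1+\Lambda(v)\le2\Theta(v)+2C,$$

which gives (R) for $A$ large. In the third case $S(v)\ge cS(v/2)$ for all $v$, so $1\le\Theta\le C\log A\le A$ for $A$ large.

Maximizing in (3) shows that $\mathcal T_N$ has order $\ell$, $\ell^{1+1/p}$ and $N^{1/(\gamma+p)}$ in the three cases. □

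### 7.4 Proof of Theorem 3.2

By scaling and the law of the iterated logarithm, there is a numerical constant $\kappa$ such that, for every $v>0$,

$$\mathbb P_0\big(|B_s|\le\kappa s^{3/8}v^{1/8}\text{ for all }s\le v\big)\ge1/2.\tag{16}$$

Define $d$ by $\ell=25d^2/32$. Let $y(t)=d\min(t,t^{3/8})$, and take as first rule

$$V=d^2\wedge\inf\{t\ge1:\ B_t\le y(t)\}.$$

*The function $S$.* For $t\ge1$, the energy $I(t)=\int_0^ty'(s)^2ds$ satisfies $I(t)/2=\ell-\frac9{32}d^2t^{-1/4}$. The function $y$ is increasing, concave, and linear on $[0,1]$. For $t>1$, integration by parts therefore gives $\int_0^ty'dB\ge I(t)$ on $\{V\ge t\}$. Hence

$$S(t)\le e^{-I(t)/2}=N^{-1}\exp\big(\tfrac9{32}d^2t^{-1/4}\big),\qquad t>1.\tag{17}$$

Conversely, let $\varepsilon=2\kappa d^{-3/4}$. We have $V=d^2$ whenever $B-(1+\varepsilon)y$ lies in the symmetric set of (16) with $v=d^2$. The Cameron–Martin formula and Jensen's inequality give

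$$S(d^2)\ge\tfrac12e^{-(1+\varepsilon)^2I(d^2)/2}\ge N^{-1}\exp\big(\tfrac9{32}d^{3/2}-Cd^{5/4}\big).$$

*The second rule.* Let $V'$ be independent of $B$ and $\phi$, with survival function $S$. For $v=d^2$ we have $F(v)=\log(NS(v)v^{-\gamma})\ge cd^{3/2}$. Let $m^2=vF(v)/(2C_1)$. By independence, $\mathbb P_0(V'\ge v,\ B_v^*<m)\ge S(v)/2$ for large $N$. As in (13), $\mathcal R_N'\le Cm^{-2\beta}\le C\ell^{-7\beta/4}$.

*A perturbation for the first rule.* Let $z=d^{-1/4}/64$. On the closed upper half-plane put $\omega=\sqrt{\zeta/z-1}$, with values in the first quadrant, and

$$G(\zeta)=\Big(\frac{\omega}{1+\omega}\Big)^{2r+2}e^{-\lambda\omega-\zeta^2/2},\qquad g=\mathrm{Im}\,G\ \text{ on }\mathbb R.$$

Choose $\lambda\in[40d^{3/2}\sqrt z,\ 40d^{3/2}\sqrt z+2\pi]$ so that $g(0)=2^{-r-1}$. Then $|g(\varphi)|\le e^{-\varphi^2/2}$, and $g=0$ on $[z,\infty)$.

We have $d/d\varphi=(2z\omega)^{-1}d/d\omega$. So each differentiation costs a factor at most $C\lambda/z$, and at most two powers of $\omega$ near $\omega=0$. Thus $g\in C^r$ and $\|g^{(j)}\|_\infty\le CM^j$ for $j\le r$, where $M=\lambda/z\asymp d^{13/8}$.

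*The event $\{V=1\}$.* Shift the integral defining $Q_G(1)$ to the line $\zeta=\xi+id$. For $|\xi|\le3d$ we have $\mathrm{Re}\,\omega\ge\frac1{10}\sqrt{d/z}$, so $\lambda\,\mathrm{Re}\,\omega\ge4d^2$. Since $\mathbb E_0[L_\xi(1)]=1$,

$$\mathbb E_0|Q_g(1)|\le e^{d^2}\int e^{-\xi^2/2-\lambda\,\mathrm{Re}\,\omega}\,d\xi\le Ce^{-3d^2}\le C/N.$$

This bounds both $|\int g|$ and $\mathbb E_0[Q_g(1)^2/Q_{f_0}(1)]$ by $C/N$.

*The event $\{V>1\}$.* Here $B_V\ge y(V)$, so $B_V/V\ge64z$. The support of $g$ gives

$$Q_g(V)^2\le Ce^{2zB_V}\le Ce^{B_V^2/(32V)}.$$

Integrating over $\varphi\in[B_V/V,\ B_V/V+V^{-1/2}]$ gives

$$Q_{f_0}(V)\ge c\,V^{-1/2}(2+B_V/V)^{-4}e^{B_V^2/(2V)}\ge c\,d^{-1}e^{15B_V^2/(32V)}.$$

Put $Y=d^2V^{-1/4}$, so that $B_V^2/V\ge Y\ge d^{3/2}$. Then $Q_g(V)^2/Q_{f_0}(V)\le Cd\,e^{-14Y/32}$. By (17), $\mathbb P_0(V>1,\ Y\le u)\le N^{-1}e^{9u/32}$ for all $u$. Summing over unit intervals of $Y$ gives

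$$\mathbb E_0\big[\mathbf 1_{V>1}\,Q_g(V)^2/Q_{f_0}(V)\big]\le Cd\,N^{-1}e^{-5d^{3/2}/32}\le C/N.$$

Lemma 7.3, applied to $g-f_0\int g$, yields $\mathcal R_N\ge cM^{-2\beta}\ge c\,\ell^{-13\beta/8}$. □

### 7.5 Proof of Proposition 4.1

We use the bracketing argument for likelihood ratios (Wong and Shen 1995; see Ghosal and van der Vaart 2001 for Gaussian mixtures). The stopping (7) makes the entropy small whatever the rule.

*Entropy.* The point $(\theta,B_\theta)$ lies in the set

$$\mathcal D=\{(s,y):\ 0\le s\le N^2,\ y^2\le16\ell(s+N^{-6})\}.$$

Split $\mathcal D$ into at most $C\ell$ blocks $u\le s+N^{-6}<2u$, with $u=2^jN^{-6}$ and $j\ge0$. Consider $e^{\varphi y-\varphi^2s/2}$ on one block, for $|\varphi|\le N^3$, and let $C_3$ be a large numerical constant.

* If $\varphi^2u>C_3\ell$, then $j\ge1$ and $s\ge u/2$. The function is at most $\exp(|\varphi|\sqrt{32\ell u}-\varphi^2u/4)\le N^{-3}$.
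* Otherwise $|\varphi y-\varphi^2s/2|\le C\ell$. A Taylor polynomial of the exponential, of degree $C\ell$, approximates the function within $N^{-3}$.

Viewed as functions on $\mathcal D$, all $Q_g$ with $g\in\mathcal G$ are thus bounded by $N^C$. They lie within $N^{-3}$ of one space of piecewise polynomials, of dimension at most $C\ell^3$. Hence they have an $N^{-2}$-net $(Q_{g_j})$, with $g_j\in\mathcal G$, of cardinality at most $e^{C\ell^4}$. Put $U_j=Q_{g_j}(\theta)+N^{-2}$. Each $g\in\mathcal G$ is assigned an index $j$ with

$$Q_g(\theta)\le U_j\le Q_g(\theta)+2N^{-2}.$$

*Likelihood ratios.* We now omit the argument $\theta$. Let $\Pi_j$ be the product of $U_j/Q_f$ over the sample. Then $\mathbb E_f[\Pi_j]\le e$, so $\mathbb P_f(\Pi_j>e^{\ell^5})\le e^{1-\ell^5}$.

Write $\mathsf H^2(g,f)=\mathbb E_0[(\sqrt{Q_g}-\sqrt{Q_f})^2]$. Suppose that $j$ is assigned to some $g$ with $\mathsf H^2(g,f)>4\ell^5/N$. Then $\mathbb E_0\sqrt{U_jQ_f}\le1-2\ell^5/N+\sqrt2/N$. Markov's inequality for $\sqrt{\Pi_j}$ gives $\mathbb P_f(\Pi_j\ge e^{-\ell^5})\le e^{2-3\ell^5/2}$.

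By a union bound, for $N\ge N_0$, none of these events occurs with probability at least $1-N^{-2}$. In that case $f\in\mathcal C$, and every $g\in\mathcal C$ satisfies $\mathsf H^2(g,f)\le4\ell^5/N$. Since $f,g\le\ell$, the Cauchy–Schwarz inequality gives

$$\Big|\int k_\psi(g-f)\Big|=\big|\mathbb E_0[\psi(Q_g-Q_f)]\big|\le\mathsf H(g,f)\sqrt{2\mathbb E_g[\psi^2]+2\mathbb E_f[\psi^2]}\le4\ell^3\sqrt{\mathcal V(\psi)/N}.\qquad\square$$

### 7.6 Proof of Theorem 4.1

Let $f\in\Sigma(\beta,R)$, and let $\widetilde f$ be its normalized restriction to $[-N^3,N^3]$. The discarded mass is at most $R/N^3$. For $N\ge N_0$ we have $\widetilde f\in\mathcal G$ and $|\widetilde f(0)-f(0)|\le C/N^3$. The laws of the samples under $f$ and $\widetilde f$ differ by at most $R/N^2$ in total variation. Moreover, $\widetilde f$ is within $4R|\varphi|^\beta$ of its Taylor polynomial at $0$. Hence $|\int k\widetilde f-\widetilde f(0)|\le4Rh(k)^\beta$ for every kernel.

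The event of Proposition 4.1 for $\widetilde f$ thus has $\mathbb P_f$-probability at least $1-C/N^2$. On this event, for every $k\in\mathcal K$,

$$|\widehat f_k-\widetilde f(0)|\le\rho(k)+4Rh(k)^\beta,\qquad\text{hence}\qquad\Gamma(k)\le8Rh(k)^\beta.$$

Whichever of $k$ and $\widehat k$ is wider,

$$|\widehat f_{\widehat k}-\widehat f_k|\le\Gamma(k)+\Gamma(\widehat k)+\rho(k)+\rho(\widehat k)\le2\Gamma(k)+2\rho(k)+1/N.$$

Therefore

$$|\widehat f-\widetilde f(0)|\le20R\,h(k)^\beta+3\rho(k)+1/N.\tag{18}$$

The maps $h$ and $\rho$ are continuous for $\|\cdot\|$, so (18) holds for every kernel.

Let $N'=N/\ell^6$. If $\mathcal T_{N'}=1$, apply (18) to a fixed bounded kernel, for which $\rho(k)\le\|k\|_\infty$. Otherwise, the Gaussian maximal inequality on each block of Sect. 7.5 gives

$$\mathbb P_0(\theta<V\wedge N^2)\le C\ell N^{-4}\le c_0/N.$$

Apply (18) to the kernel $k_\psi$ of Lemma 7.2, for which $\rho(k_\psi)^2\le16\,\mathcal V(\psi)/N'$.

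The exceptional event and the remainders contribute at most $C\ell^2/N^2$ to the risk. This is negligible because $\mathcal T_{N'}^\beta\le CN$. The risk is thus at most $C\ell^C\mathcal T_{N'}^{-\beta}$, and at most $C\mathcal T_{N'}^{-\beta}$ under (R).

Finally, replacing $v$ by $v\ell^{-6/\gamma}$ in (3) shows that $\mathcal T_{N'}\ge\ell^{-6/\gamma}\mathcal T_N$. The lower bounds of Theorem 3.1 complete the proof. □

### 7.7 Proof of Corollary 5.2

*Lower bound.* Use Lemma 7.4 with $J=1$. Since $\int w\le C/M$, it applies with $M=N^{1/(2\beta+1)}$. Since $w\le Cf_0$ and $e^{-M^2/(2V)}\le V/M^2$, its integral is also at most $C\,\mathbb E_{f_0}[V]/M^2\le CT/M^2$. So it applies with $M=(NT)^{1/(2\beta+2)}$ as well.

*Upper bound.* Let $v=c_1\min\big(N^{1/\gamma},(NT)^{1/(\beta+1)}\big)$ and $p=1\wedge\big(T/(6R\kappa\sqrt v)\big)$. With probability $1-p$, stop at once. Otherwise, stop at $v$ or at the first time when $|B_s|>\kappa s^{3/8}v^{1/8}$, whichever comes first.

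Under $\mathbb P_f$, the density of $B_s/s$ is at most $R$. Hence

$$\mathbb E_f[V]\le p\int_0^v2R\kappa\,v^{1/8}s^{-5/8}\,ds\le T.$$

By (16), $p/2\le S\le p$ on $(0,v]$, and $S=0$ beyond $v$. So (R) holds with $A=4$. For $c_1$ small enough we have $NS(v)v^{-\gamma}\ge e$, whence $\mathcal T_N\ge v$. Theorem 3.1 gives $\mathcal R_N\le Cv^{-\beta}$. □
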